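# MINIMAX CLOSED-LOOP RATES FOR LEARNING OPTIMAL CONTROL POLICIES FROM LABELS UNDER KNOWN DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many optimal inputs must be observed to imitate an optimal controller in closed loop. The system has an $n$-dimensional state, finitely many inputs and known $C^2$ dynamics, with or without noise. The discounted cost is unknown and Gevrey smooth. An exact expert returns only its input at a queried state, and the learner's computation is unlimited. Let $r$ be the ratio of the discount rate to the expansion rate of the dynamics, and $\kappa=\min\{2,r\}$. Up to logarithms, $N$ labels achieve a closed-loop cost gap of $N^{-\kappa/n}$ from the worst initial state and $N^{-1-\kappa/n}$ on average. Nothing is assumed about the switching set or about concentrability. A learner that fixes its start states in advance achieves the same rates with $\kappa=\min\{1,r\}$. For Gevrey order above three, all four exponents are optimal in the worst case over discrete-time systems. In this minimax sense, adaptive queries improve the exponents exactly when $r>1$, and they square the worst-state gap when $r\ge2$.

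## 1 INTRODUCTION

A learned feedback law is judged by its cost in closed loop, and it is paid for in expert queries. Anonymous (2027) relate the two through the switching set of the optimal policy. They treat this set as a union of Lipschitz graphs, each inside a known tube, and obtain the rate $N^{-2/(n-1)}$ for a one-step loss. They leave three questions open. Their lower bound concerns graphs and not control problems. Their closed-loop bound contains a concentrability coefficient of the learned policy. Their cost-aware sampler needs the value of every input, whereas a solver, an operator or an existing controller usually supplies only the best one.

This paper answers the three questions for a learner that knows the dynamics and does not know the expert's cost.

Consider an expert that holds a pendulum upright. Every switching surface that the learner has seen can be refined by further queries. The remaining danger is a small region, not yet seen, in which some other input is better. After $N$ labels such a region can have volume $1/N$, and the question is how much cost it can hide. In a smooth part of the value function it hides only its squared diameter. Where several switching surfaces meet it can hide its diameter. The learner should therefore query at these junctions, although it does not know the value function that defines them. We show that one surrogate value function locates them for all consistent costs at once.

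- **Theory** (Section 4). For known $C^2$ dynamics and Gevrey costs, the worst-state and mean gaps are at most $N^{-\kappa/n}$ and $N^{-1-\kappa/n}$ up to logarithms. Here $\kappa=\min\{2,r\}$ for active learners and $\kappa=\min\{1,r\}$ for passive ones. The mean gap thus decays faster than $1/N$ in every dimension and at every discount. For $C^k$ costs the exponents drop by at most $6(n+2)/k$.
- **Method** (Section 3). The learner takes the centroid of the convex hull of the consistent costs and moves a uniform grid uphill on its value function. For Gevrey costs it stops after polylogarithmically many batches. It is not computationally efficient.
- **Lower bounds** (Section 5). Three deterministic control problems match the exponents for Gevrey order above three. Two are sampled integrators. The third, needed for small $r$, is an expanding map.

## 2 PROBLEM STATEMENT

**Optimal control problem.** The state space is $\mathcal X=[0,1]^n$, and any of its coordinates may be periodic. The input set $\mathcal A$ is a finite subset of a Euclidean unit ball. The state follows

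$$x_{t+1}=\Phi(x_t,u_t,\xi_t),$$

where the disturbances $\xi_t$ are independent with a common, arbitrary law. Deterministic systems are included. For a stage cost $\theta(x,u)$ and a discount $\gamma\in(0,1)$, put $H=1/(1-\gamma)$ and

$$J_\theta^\pi(x)=\mathbb E\sum_{t\ge0}\gamma^t\theta(x_t,u_t),\qquad V_\theta=\inf_\pi J^\pi_\theta,$$

$$Q_\theta(x,u)=\theta(x,u)+\gamma\,\mathbb E V_\theta(\Phi(x,u,\xi)),\qquad A_\theta=Q_\theta-V_\theta\ge0 .$$

The true stage cost is $\ell(x,u)=q(x)+w_u|u|^2$ with $0<w_u\le1$. Both $q$ and $w_u$ are unknown.

**Expert and learners.** A query at $x$ returns the label $\pi^*(x)$, where $\pi^*$ is optimal for $\ell$. The learner knows $\Phi$, the disturbance law, $\gamma$, the cost class and an initial distribution $\nu$. It may compute and simulate without limit.

An *active* learner chooses up to $N$ query states adaptively. A *passive* learner fixes up to $N$ start states before seeing any label. It then queries up to $N$ states, all reached from these starts by simulation under inputs of its choice. Behaviour cloning is passive, and so is DAgger (Ross et al., 2011) with at most $N$ rollouts from $\nu$.

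**Error measures.** With $G^\pi_\theta=J^\pi_\theta-V_\theta$, the worst-state and mean closed-loop cost gaps are

$$R_\infty(\pi)=\sup_x G_\ell^\pi(x),\qquad R(\pi)=\int G^\pi_\ell\,d\nu .$$

**Assumptions.**

- (A1) (*Smooth dynamics.*) $\Phi$ is measurable. For all $u,\xi$, the map $\Phi(\cdot,u,\xi):\mathcal X\to\mathcal X$ is $C^2$, with $\|D\Phi\|\le L$ and $\|D^2\Phi\|\le L'$, where $L\ge1$.
- (A2) (*Smooth cost.*) $\ell$ lies in one of two classes. In the Gevrey class $\mathcal G_s$, $s\ge1$, all partial derivatives of $q$ of order $i$ are bounded by $(i!)^s$, for every $i\ge0$. In $\mathcal C_k$, $k\ge2$, those of order at most $k$ are bounded by one. The costs in $\mathcal G_1$ are analytic.
- (A3) (*Exact expert.*) $\pi^*$ is a fixed measurable optimal policy.

Define

$$r=\frac{\log(1/\gamma)}{\log L}\in(0,\infty],\qquad \kappa=\min\{j,r\},\qquad j=\begin{cases}1&\text{for passive learners,}\\2&\text{for active learners.}\end{cases}$$

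For a flow with Lipschitz constant $\lambda$ and discount rate $\rho$, sampled with step $h$, we may take $L=e^{\lambda h}$ and $\gamma=e^{-\rho h}$. Then $r=\rho/\lambda$.

In the upper bounds, $C$ denotes constants that depend only on $n,\gamma,L,L'$ and $s$ or $k$.

## 3 ACTIVE LEARNING ON THE RIDGES OF A SURROGATE

**Surrogate costs.** There is a constant $B\ge1$ with the following property (Lemma 7). For each $\tau\in(0,1/2]$ there is a $d$-dimensional space of stage costs whose ball

$$\Theta=\{\theta:\ |\theta|,\ |\nabla_x\theta|,\ \|D_x^2\theta\|\le B\ \text{everywhere}\}$$

contains a point within $\tau$ of every admissible $\ell$ in the supremum norm, and

$$d\le C\log^{sn}(1/\tau)\ \text{ for }\mathcal G_s,\qquad d\le C\tau^{-n/k}\ \text{ for }\mathcal C_k. \tag{1}$$

**Version space.** With tolerance $\eta=6HB\tau$, the version space is

$$\mathcal V=\{\theta\in\Theta:\ A_\theta(x,u)\le\eta\ \text{ for every labelled pair }(x,u)\}.$$

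It is compact but need not be convex. The learner tracks its convex hull.

**Test states.** For a resolution $\delta\in(0,1/2]$ let

$$T_0=\Big\lceil\frac{\kappa\log(1/\delta)}{\log(1/\gamma)}\Big\rceil,\qquad K=BT_0(1+L'T_0)\,\delta^{\kappa-j}. \tag{2}$$

Let $Z$ be a Euclidean $\delta$-net of $[-1,2]^n$ with at most $C\delta^{-n}$ points. Given a surrogate $\hat\theta$, the active learner uses the test states

$$S(\hat\theta)=\{y_z:z\in Z\},\qquad y_z\in\arg\max_{y\in[0,1]^n}\big\{V_{\hat\theta}(y)-K|y-z|^2\big\}. \tag{3}$$

The passive learner replaces $S(\hat\theta)$ by a fixed $\delta$-net of $\mathcal X$ with at most $C\delta^{-n}$ points.

**Algorithm 1.** Given an integer $m\ge2^n$, set $\delta=m^{-1/n}$, $\tau=m^{-1-\kappa/n}$ and $T=\lceil H\log m\rceil$.

1. Draw $m$ independent starts from $\nu$. From each, simulate $T$ steps under the expert's labels.
2. Let $P=\operatorname{conv}\mathcal V$, and let $\hat\theta$ be the centroid of $P$.
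3. Query every state of $S(\hat\theta)$. Let $P'$ be the convex hull of the updated version space.
4. If $\operatorname{vol}P'<\frac34\operatorname{vol}P$, return to step 2. Otherwise output a stationary optimal policy $\hat\pi$ for $\hat\theta$.

**Where the queries land.** This paragraph is not used in the proofs. Suppose $r>2$ and $\delta$ is small, so that the objective in (3) is strictly concave. An interior state $y$ then equals $y_z$ exactly when $2K(y-z)$ is a supergradient of $V_{\hat\theta}$ at $y$.

A point of a switching surface across which the gradient jumps by $g$ therefore attracts a segment of length $g/(2K)$. This $g$ is the cost slope of Anonymous (2027), evaluated for the surrogate. A junction with $n+1$ affinely independent gradients attracts a whole simplex. Rule (3) thus weights surfaces by their slope and places queries exactly on junctions.

## 4 LABEL COMPLEXITY

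The analysis rests on three facts, proved in Appendix A. The first turns agreement on labels into a closed-loop bound.

**Proposition 1** (The closed-loop gap is bounded by a Jensen gap)**.** *Let $\hat\theta=\sum_i\beta_i\theta_i$ be a convex combination of costs in $\Theta$. Let $\hat\pi$ be optimal for $\hat\theta$, and put*

$$\Gamma=V_{\hat\theta}-\sum_i\beta_iV_{\theta_i}.$$

*Then $0\le\beta_0G^{\hat\pi}_{\theta_0}\le\Gamma$, and for all $x$ and $u$,*

$$\Gamma(x)\le\sum_i\beta_iA_{\theta_i}(x,u)+\gamma\,\mathbb E\,\Gamma(\Phi(x,u,\xi)). \tag{4}$$

The learner does not know which consistent cost is close to the truth. The stopping rule ensures that every one of them can be given substantial weight.

**Lemma 2** (Every consistent cost has weight in the centroid)**.** *Let $\mathcal V\subset\mathbb R^d$ be compact, and let $P'=\operatorname{conv}\mathcal V$ lie in a convex body $P$ with centroid $\hat\theta$. Suppose $\operatorname{vol}P'\ge\frac34\operatorname{vol}P$. Then for every $\theta_0\in\mathcal V$ there is a convex combination $\hat\theta=\sum_{i=0}^{d+1}\beta_i\theta_i$ with all $\theta_i\in\mathcal V$ and $\beta_0=1/(6d+1)$.*

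The function $\Gamma$ depends on this unknown decomposition. The test states depend only on $\hat\theta$, yet they nearly attain the maximum of $\Gamma$.

**Lemma 3** (The test states find every Jensen gap)**.** *Under (A1), for either learner and every $\Gamma$ as in Proposition 1,*

$$\max_{\mathcal X}\Gamma\le\max_{S(\hat\theta)}\Gamma+e_\delta,\qquad e_\delta=2K\delta^j+4HB\delta^\kappa\le C\delta^\kappa\log^2(1/\delta).$$

At a test state, all consistent costs nearly agree on the expert's input. Inequality (4) then gives $\max\Gamma\le\eta+\gamma\max\Gamma+e_\delta$, which bounds the gap at every state. No comparison of occupation measures is needed.

For the mean gap, we apply (4) along an expert trajectory until one of the $\theta_i$ disagrees with the expert. By step 1 this has probability about $1/m$, up to factors of $d$ and $\log m$. When it happens, the charge is only $\max\Gamma$. The two small factors multiply.

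**Theorem 4** (Minimax closed-loop rates)**.** *Assume (A1) to (A3). Let $\kappa=\min\{2,r\}$ for active learners and $\kappa=\min\{1,r\}$ for passive learners.*

*(i) For every system, every $\nu$, every $s\ge1$ and all large $N$, Algorithm 1 with a suitable $m$ uses at most $N$ labels. For all $\ell\in\mathcal G_s$ it satisfies*

$$R_\infty(\hat\pi)\le C\,N^{-\kappa/n}\log^CN,\qquad \mathbb E R(\hat\pi)\le C\,N^{-1-\kappa/n}\log^CN .$$

*(ii) For $\ell\in\mathcal C_k$, the same bounds hold with $N^{6(n+2)/k}$ in place of $\log^CN$.*

*(iii) For every $n\ge1$, every $r\in(0,\infty]$ and either type of learner, there is a deterministic system satisfying (A1) with this $r$ for which the following holds. If $\nu$ is uniform and $s>3$, every learner of that type has*

$$\sup_{\ell\in\mathcal G_s}\mathbb E R_\infty(\hat\pi)\ge N^{-\kappa/n-o(1)},\qquad \sup_{\ell\in\mathcal G_s}\mathbb E R(\hat\pi)\ge N^{-1-\kappa/n-o(1)}.$$

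*The same lower bounds hold over every $\mathcal C_k$.*

The constants in (i) do not depend on the number of inputs, the disturbance law or $\nu$. The bound on $R_\infty$ holds on every run.

**Corollary 5** (What adaptive queries gain)**.** *For $\mathcal G_s$ with $s>3$, in the worst case over systems with ratio $r$, the minimax gaps are the following, up to factors $N^{o(1)}$.*

| ratio | passive $R_\infty$ | active $R_\infty$ | passive $R$ | active $R$ |
|---|---|---|---|---|
| $r\le1$ | $N^{-r/n}$ | $N^{-r/n}$ | $N^{-1-r/n}$ | $N^{-1-r/n}$ |
| $1<r<2$ | $N^{-1/n}$ | $N^{-r/n}$ | $N^{-1-1/n}$ | $N^{-1-r/n}$ |
| $r\ge2$ | $N^{-1/n}$ | $N^{-2/n}$ | $N^{-1-1/n}$ | $N^{-1-2/n}$ |

A mean gap of $\epsilon$ thus takes $\epsilon^{-n/(n+\kappa)+o(1)}$ labels, and this exponent is below one in every dimension. A worst-state gap of $\epsilon$ takes $\epsilon^{-n/\kappa+o(1)}$ labels, and this exponent grows linearly with the dimension.

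## 5 HARD INSTANCES

Each instance hides a small region in which the optimal input changes. All labels outside that region stay the same.

**Proposition 6** (Three lower bounds)**.** *Let $\mathcal X$ be the torus, $\nu$ uniform and $N$ large. The following pairs bound $\sup_\ell\mathbb ER_\infty$ and $\sup_\ell\mathbb ER$ from below, with constants $c>0$ independent of $N$.*

*(i) Let $\Phi=x+hue_1$ with $0<h\le1/2$. Let $\mathcal A$ be the uniform grid of $[-1,1]$ with an odd number $M\ge3$ of levels. For any $\gamma$, over $\mathcal G_1$, active learners incur $cN^{-2/n}$ and $cN^{-1-2/n}$.*

*(ii) Let $\Phi=x+u/4$ and $\mathcal A=\{0,\pm e_1,\dots,\pm e_n\}$. For any $\gamma$, over $\mathcal G_s$ with $s>1$, passive learners incur $cN^{-1/n}$ and $cN^{-1-1/n}$.*

*(iii) Let $\Phi=3x+\frac u2e_1$, $\mathcal A=\{-1,0,1\}$ and $\gamma=3^{-r}$ with $0<r<2$. Over $\mathcal G_s$ with $s>3$, active learners incur $N^{-r/n-o(1)}$ and $N^{-1-r/n-o(1)}$.*

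The proof is in Appendix B.

**A smooth maximum limits every learner.** In (i), moving is profitable only near the maximum of a trigonometric polynomial. The region has diameter of order $N^{-1/n}$ and hides a cost of order $N^{-2/n}$. For analytic costs and $r\ge2$, Theorem 4(i) for active learners is therefore sharp up to logarithms, already on a single integrator.

**Junctions limit uniform candidate pools.** In (ii), the hidden region lies where $2n$ cells of the policy meet, and it hides a cost proportional to its diameter. A sampler that selects its queries from $O(N)$ uniform candidates is a passive learner with $O(N)$ starts. The bound therefore covers the label-only band samplers of Anonymous (2027), whose candidate pool per batch has fixed size.

**Expansion creates sharper peaks.** In (iii), the cost rewards one periodic orbit of length $O(\log N)$. The cost has features only at polylogarithmic scales, but there are polynomially many orbits to choose from. The dynamics sharpen the reward into cusps of exponent $r$, and the hidden regions lie at their tips.

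## 6 RELATED WORK

**Active learning.** The question and the role of the cost slope come from Anonymous (2027), who build on the boundary-fragment theory of Castro & Nowak (2008). Their learner has no model and their class consists of Lipschitz surfaces, so their rates and ours concern different information. Goldberg & Marmolejo-Cossío (2018) learn partitions into finitely many convex cells from membership queries. Wang & Dughmi (2026) study when synthesised queries beat a pool. Our cells need be neither convex nor finite in number.

**Imitation and inverse optimisation.** Behaviour cloning of a deterministic expert from a finite class has rate $1/N$ (Foster et al., 2024). For noiseless inverse optimisation with $d$ parameters and independent contexts, Fatemi et al. (2026) prove the rate $d/N$, and show that its regret version is tight for a class of consistent estimators. Theorem 4 passes the $1/N$ rate by using smoothness in the state to bound the cost of the remaining mistakes.

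State queries for inverse reinforcement learning go back to Lopes et al. (2009). Dexter et al. (2021) and Kamoutsi et al. (2024) give guarantees for recovering a cost in continuous spaces. Cutting planes on an unknown cost are due to Amin et al. (2017) and, with centroids, Gollapudi et al. (2021). There the contexts are supplied to the learner and the constraints are linear. Here the learner must construct the informative states, and a single label gives a nonconvex constraint.

**Dynamic programming and convex geometry.** The thresholds $\rho>\lambda$ and $\rho>2\lambda$ for Lipschitz and semiconcave value functions are classical (Bardi & Capuzzo-Dolcetta, 1997). Rule (3) uses the sup-convolution (Lasry & Lions, 1986). Lemma 3 adapts the polytope approximation argument of Dudley (1974) and Bronshtein & Ivanov (1975), which also underlies max-plus approximation (Gaubert et al., 2011). Those methods evaluate the function to be approximated, whereas our expert never reveals a value.

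The exponent $1+2/n$ is that of cap coverings of convex bodies (Bárány & Larman, 1988). Selecting a periodic orbit by a perturbation is an idea from ergodic optimisation (Yuan & Hunt, 1999).

## 7 CONCLUSION

With known smooth dynamics and a sufficiently regular unknown cost, the minimax closed-loop exponents depend only on the state dimension and the ratio of discount to expansion. Labels alone attain them. For $r\ge2$, the gain from adaptive queries comes from testing the ridges and junctions of a surrogate value function.

*Limitations.* The results count labels only. Algorithm 1 solves surrogate control problems and computes volumes, so it saves no computation when the cost is already known. The constants depend on the discount and grow as the time step shrinks. The exponents for a fixed finite $k$ are determined only within $6(n+2)/k$. The map in Proposition 6(iii) is not a sampled flow, so for differential equations with $\rho<2\lambda$ the upper bounds hold but may be improvable. Noisy experts and nonsmooth dynamics, such as impacts, are not covered.

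## A PROOFS

We use standard facts about discounted problems (Bertsekas, 2012). The value $V_\theta$ is continuous, satisfies $V_\theta=\min_uQ_\theta(\cdot,u)$, and is attained by a stationary policy. It is also the infimum over all input sequences that depend on past disturbances. Directly from the definitions,

$$\|A_\theta-A_{\theta'}\|_\infty,\ \ \|G^\pi_\theta-G^\pi_{\theta'}\|_\infty\ \le\ 2H\|\theta-\theta'\|_\infty. \tag{5}$$

**Lemma 7** (Surrogate costs)**.** *There are $B$ and $\Theta$ as in Section 3 satisfying (1).*

*Proof.* Take a smooth partition of unity $(\psi_i)$ on $\mathcal X$, subordinate to $O(\sigma^{-n})$ cubes of radius $\sigma$ with bounded overlap. Choose it with derivatives of order $l\le2$ bounded by $C\sigma^{-l}$. Let $p_i$ be the Taylor polynomial of $q$ of degree below $J$ at the centre of cube $i$.

Suppose the partial derivatives of $q$ of order $J$ are bounded by $M_J$. By Taylor's theorem and the product rule, the derivatives of order $l\le2$ of $q-\sum_i\psi_ip_i=\sum_i\psi_i(q-p_i)$ are at most

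$$C M_J\,J^2(n\sigma)^J\sigma^{-l}/J!\,.$$

For $\mathcal C_k$, take $J=k$ and $\sigma$ a small multiple of $\tau^{1/k}$. For $\mathcal G_s$, take $\sigma=J^{1-s}/(4n)$. The bound is then at most $C4^{-J}J^{2s}$, and we take $J=\lceil C\log(1/\tau)\rceil$.

In both cases the error is at most $\tau$ and its first two derivatives are bounded. The required space is spanned by $|u|^2$ and the products of the $\psi_i$ with polynomials of degree below $J$. Its dimension is at most $C\sigma^{-n}J^n$. □

**Lemma 8** (Regularity at scale $\delta$)**.** *Let $\theta\in\Theta$ and $x\in[0,1]^n$, with $K$ as in (2). If $j=1$, then for all $y\in[0,1]^n$,*

$$|V_\theta(y)-V_\theta(x)|\le K|y-x|+2HB\delta^\kappa .$$

*If $j=2$, there is a vector $p$ with $|p|\le K$ such that for all $y\in[0,1]^n$,*

$$V_\theta(y)\le V_\theta(x)+p\cdot(y-x)+\tfrac K2|y-x|^2+2HB\delta^\kappa . \tag{6}$$

*Proof.* Let $(u_t)$ be the inputs of an optimal policy started at $x$. Apply the same inputs and disturbances from $y$, call the resulting states $y_t$, and put

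$$F(y)=\mathbb E\sum_{t<T_0}\gamma^t\theta(y_t,u_t).$$

Since $\gamma^{T_0}\le\delta^\kappa$, we have $V_\theta(y)\le F(y)+HB\delta^\kappa$ and $F(x)\le V_\theta(x)+HB\delta^\kappa$.

By induction, the derivatives with respect to $y$ satisfy $\|Dy_t\|\le L^t$ and $\|D^2y_t\|\le L'tL^{2t}$. We also have

$$(\gamma L^j)^t\le\delta^{\kappa-j}\qquad(t<T_0).$$

Indeed, if $r\ge j$, then $\gamma L^j\le1$ and $\kappa=j$. If $r<j$, then $\kappa=r$ and $(\gamma L^j)^t=(\gamma^t)^{1-j/r}$, while $\gamma^t>\delta^r$.

Summing over $t$ gives $|\nabla F|\le K$, and also $\|D^2F\|\le K$ when $j=2$. Taylor's theorem gives (6) with $p=\nabla F(x)$. For $j=1$, use the mean value theorem and then exchange $x$ and $y$. □

*Proof of Proposition 1.* The cost $J^{\hat\pi}_\theta$ is linear in $\theta$, so $V_{\hat\theta}=\sum_i\beta_iJ^{\hat\pi}_{\theta_i}$. Hence $\Gamma=\sum_i\beta_iG^{\hat\pi}_{\theta_i}$, a sum of nonnegative terms. Next,

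$$V_{\hat\theta}(x)\le Q_{\hat\theta}(x,u)=\sum_i\beta_iQ_{\theta_i}(x,u)+\gamma\,\mathbb E\,\Gamma(\Phi(x,u,\xi)).$$

Subtracting $\sum_i\beta_iV_{\theta_i}(x)$ gives (4). □

*Proof of Lemma 2.* Grünbaum (1960) proves that a closed half-space containing the centroid of a convex body contains at least the fraction $1/e$ of its volume. By separation, a compact convex subset with more than the fraction $1-1/e$ contains the centroid.

With $\beta_0=1/(6d+1)$, the set $\beta_0\theta_0+(1-\beta_0)P'$ is a convex subset of $P$. Its volume is at least

$$\Big(1+\frac1{6d}\Big)^{-d}\,\frac34\operatorname{vol}P\ \ge\ \frac34e^{-1/6}\operatorname{vol}P\ >\ \Big(1-\frac1e\Big)\operatorname{vol}P .$$

So $\hat\theta=\beta_0\theta_0+(1-\beta_0)\theta'$ for some $\theta'\in P'$. By Carathéodory's theorem, $\theta'$ is a convex combination of $d+1$ points of $\mathcal V$. □

*Proof of Lemma 3.* For $j=1$, compare any $x$ with its nearest net point. Apply Lemma 8 to $\hat\theta$ and to each $\theta_i$.

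For $j=2$, fix $x$ and put $\bar V=\sum_i\beta_iV_{\theta_i}$. Averaging shows that $\bar V$ satisfies (6) with some $|p|\le K$. The point $z_0=x-p/(2K)$ lies in $[-1,2]^n$. Choose $z\in Z$ with $|z-z_0|\le\delta$, and write $y=y_z$. By (3),

$$\begin{aligned}V_{\hat\theta}(y)-V_{\hat\theta}(x)&\ge K|y-z|^2-K|x-z|^2\\&=K|y-x|^2+p\cdot(y-x)+2K(z_0-z)\cdot(y-x).\end{aligned}$$

Subtract (6) for $\bar V$. This gives

$$\Gamma(y)-\Gamma(x)\ge\tfrac K2|y-x|^2-2K\delta|y-x|-2HB\delta^\kappa\ge-2K\delta^2-2HB\delta^\kappa .$$

The estimate of $e_\delta$ follows from (2). □

*Proof of Theorem 4(i) and (ii).*

**Termination.** Choose $\theta_0\in\Theta$ with $\|\theta_0-\ell\|_\infty\le\tau$. The set $\theta_0+\tau(\Theta-\theta_0)$ lies in $\Theta$, and each of its points is within $3B\tau$ of $\ell$. Every labelled pair has $A_\ell=0$, so by (5) this set always belongs to $\mathcal V$.

Hence $\operatorname{vol}P\ge\tau^d\operatorname{vol}\Theta$ throughout, and there are at most $4d\log(1/\tau)+1$ batches. The total number of labels is at most

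$$mT+\big(4d\log(1/\tau)+1\big)\,Cm\le C\,d\,m\log m. \tag{7}$$

For $j=1$, the $m$ starts and the fixed net are chosen in advance, so the learner is passive.

**Worst-state gap.** At termination, apply Lemma 2 to $\theta_0$ and the updated version space. Let $\Gamma$ be the resulting Jensen gap. Proposition 1 and (5) give

$$G^{\hat\pi}_\ell\le(6d+1)\Gamma+\eta. \tag{8}$$

At each $y\in S(\hat\theta)$, all the $\theta_i$ satisfy $A_{\theta_i}(y,\pi^*(y))\le\eta$. By (4), $\Gamma(y)\le\eta+\gamma\max\Gamma$. Lemma 3 now yields

$$\max\Gamma\le H(\eta+e_\delta)\le Cm^{-\kappa/n}\log^2m. \tag{9}$$

**Generalisation.** This step is the argument of Blumer et al. (1987) on a cover. Call an expert trajectory of length $T$ from $\nu$ a demonstration. Say that it *violates $\theta$ at level $a$* if one of its pairs has $A_\theta>a$.

By comparing volumes, $\Theta$ has a $3B\tau$-net in the supremum norm with at most $(2/\tau)^d$ points. Put

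$$p_m=\frac{d\log(2/\tau)+\log m}{m}.$$

Consider the net points that a fresh demonstration violates at level $2\eta$ with probability above $p_m$. Except on an event of probability $(2/\tau)^de^{-mp_m}=1/m$, each of them is violated at that level in step 1.

Work outside this event, and let $\theta\in\mathcal V$. By (5), its nearest net point was not violated at level $2\eta$ in step 1. By (5) again, a fresh demonstration violates $\theta$ at level $3\eta$ with probability at most $p_m$.

**Mean gap.** Condition on the data and draw a fresh demonstration $(x_t,u_t)$. Let $\sigma$ be the first $t<T$ with $\max_iA_{\theta_i}(x_t,u_t)>3\eta$, and let $\sigma=T$ if there is none. This is a stopping time, and $\mathbb P(\sigma<T)\le(d+2)p_m$. Iterating (4) up to $\sigma$ gives

$$\int\Gamma\,d\nu\le3H\eta+\mathbb E\big[\gamma^\sigma\Gamma(x_\sigma)\big]\le3H\eta+\big((d+2)p_m+\gamma^T\big)\max\Gamma .$$

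Here $\gamma^T\le1/m$. On the exceptional event, bound the integral by $\max\Gamma$. With (8) and (9) we obtain

$$R_\infty(\hat\pi)\le Cd\,m^{-\kappa/n}\log^2m,\qquad \mathbb ER(\hat\pi)\le Cd^3m^{-1-\kappa/n}\log^3m. \tag{10}$$

**Choice of $m$.** For $\mathcal G_s$, (1) gives $d\le C\log^{sn}m$. By (7) we may take $m$ of order $N/\log^{sn+1}N$, and (i) follows.

For $\mathcal C_k$, put $b=(n+2)/k$, so that $d\le Cm^b$. We may take $m$ of order $(N/\log N)^{1/(1+b)}$. Let $a\le3$ be either exponent, $\kappa/n$ or $1+\kappa/n$. If $a\le6b$, the claim holds because the gaps are bounded. Otherwise (10) and the strict inequality $(a-3b)/(1+b)>a-6b$ give (ii). □

## B PROOFS OF THE LOWER BOUNDS

Here distances are taken in the maximum norm on the torus, and the expert breaks ties by a fixed order of $\mathcal A$. Constants may depend on the system, the class and $w_u$, but not on $N$. The learned policy may be randomised and depend on the history.

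**Lemma 9** (Hidden alternatives)**.** *Let $\ell_c^+$ and $\ell_c^-$ be costs indexed by a random $c$, whose experts agree outside a set $E_c$. Suppose that for each $c$ there is a set of measure at least $v>0$ on which $G^\pi_{\ell_c^+}+G^\pi_{\ell_c^-}\ge\varepsilon$ for every $\pi$. Suppose also that the learner, run on $\ell^-_c$, avoids $E_c$ with probability at least $1/2$ over $c$ and its own randomness. Then $\sup_\ell\mathbb ER_\infty\ge\varepsilon/4$ and $\sup_\ell\mathbb ER\ge\varepsilon v/4$.*

*Proof.* Use the same internal randomness in both runs. When $E_c$ is avoided, the runs return the same policy. Its two worst-state gaps sum to at least $\varepsilon$, and its two mean gaps sum to at least $\varepsilon v$. Average over $c$ and the sign. □

For a deterministic system with $0\in\mathcal A$, let $W$ be the cost under $\ell$ of always applying the input $0$. Put

$$D(x,u)=\ell(x,u)+\gamma W(\Phi(x,u))-W(x),\qquad D(x)=\min_{u\ne0}D(x,u),\qquad \omega=\min_{u\neq0}w_u|u|^2 .$$

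Let $\ell^0=w_u|u|^2$. Its expert always returns $0$.

**Lemma 10** (A small gain changes few labels)**.** *Suppose $D\ge-\varepsilon$ everywhere, with $0<\varepsilon\le\omega$. Then the expert for $\ell$ returns $0$ outside $\{D\le H\varepsilon\}$, and $G^\pi_\ell+G^\pi_{\ell^0}\ge-D$ for every $\pi$.*

*Proof.* Let $n_\pi=\mathbb E\sum_t\gamma^t\mathbf 1\{u_t\ne0\}$, which is at most $H$. Since $D(x,0)=0$, telescoping gives

$$J_\ell^\pi=W+\mathbb E\sum_t\gamma^tD(x_t,u_t)\ge W-\varepsilon n_\pi .$$

Hence $W-H\varepsilon\le V_\ell\le W$. It follows that $Q_\ell(x,u)-Q_\ell(x,0)\ge D(x,u)-\gamma H\varepsilon$, which proves the first claim.

One step followed by zero inputs shows $V_\ell\le W+D$, so $G_\ell^\pi\ge-D-\varepsilon n_\pi$. Add $G^\pi_{\ell^0}\ge\omega n_\pi$. □

In parts (i) and (iii) below we take $\ell^-_c=\ell^0$. The queries of that run are independent of $c$. The avoidance condition of Lemma 9 therefore holds whenever $\mathbb P(x\in E_c)\le1/(2N)$ for every $x$.

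*Proof of Proposition 6(i).* Let $\Delta u=2/(M-1)$ and $\zeta=h\Delta u$, so that $\omega=w_u\Delta u^2$. Draw $c$ uniformly, write $y=x-c$, and let $\ell_c^+$ have state cost

$$q(x)=a\sin(2\pi y_1)\prod_{i\ge2}\cos^2(\pi y_i),\qquad 2\gamma Ha\sin(\pi\zeta)=\omega+\varepsilon,$$

where $0<\varepsilon<\omega/(2H)$. For a fixed small $w_u$, this cost lies in $\mathcal G_1$. Since $W=Hq$, for integers $l$ we have

$$D(x,l\Delta u)=\omega l^2+(\omega+\varepsilon)\frac{\sin(\pi l\zeta)}{\sin(\pi\zeta)}\cos(2\pi y_1+\pi l\zeta)\prod_{i\ge2}\cos^2(\pi y_i).$$

For $|l|\ge2$, the inequality $|\sin\pi l\zeta|\le|l|\sin\pi\zeta$ gives $D(x,l\Delta u)\ge\omega>H\varepsilon$. For each of $l=\pm1$, the function has a unique nondegenerate minimum, of value $-\varepsilon$. Its excess over that value is comparable to the squared distance from the minimiser.

So $E_c=\{D\le H\varepsilon\}$ lies in two balls of radius $O(\sqrt\varepsilon)$ with uniformly distributed centres. Also $D\le-\varepsilon/2$ on a ball whose radius is of order $\sqrt\varepsilon$. Take $\varepsilon$ to be a small multiple of $N^{-2/n}$, and apply Lemmas 9 and 10. □

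The other two parts need cutoffs. For each $s'>1$ there is a function $\varphi:\mathbb R^n\to[0,1]$, equal to one on $|y|\le1/2$ and to zero on $|y|\ge1$, whose partial derivatives of order $i$ are at most $C^{i+1}(i!)^{s'}$ (Hörmander, 1983, Sections 1.3 and 1.4). If $s>s'$, a small multiple of any function with such derivative bounds satisfies the bounds of $\mathcal G_s$.

*Proof of Proposition 6(ii).* Write each state as $y+v$, with $y\in[-1/8,1/8)^n$ and $v\in(\frac14\mathbb Z/\mathbb Z)^n$. The dynamics preserve $y$, and $\omega=w_u$.

Fix $1<s'<s$, and put $\chi=\varphi(10y)$, $\chi_1=\varphi(20y)$ and $\varrho=(2N)^{-1/n}/80$. Draw $c$ uniformly from $|c|\le1/80$. Define

$$W^\pm(y)=\omega\big(\chi/\gamma\mp\varrho\chi_1\big),\qquad W^\pm(y+u/4)=-\omega\chi\,u\cdot(y-c)\quad(u\in\mathcal A\setminus\{0\}),$$

and $W^\pm=0$ at all other $v$. Let $\ell_c^\pm$ have state cost $q^\pm=(1-\gamma)W^\pm$, so that $W^\pm$ is the cost of resting forever. For a fixed small $w_u$, both costs lie in $\mathcal G_s$.

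We have $W^\pm\ge-\omega/8$ everywhere, hence $V\ge-\omega/8$. At $v\ne0$ we also have $W^\pm\le\omega/8$, while a move costs $\omega$. So resting is the unique optimal input at $v\ne0$, and $V=W^\pm$ there.

At $v=0$, a move $u$ has value $q^\pm+\omega-\gamma\omega\chi\,u\cdot(y-c)$. The best moves are the same for both signs. Call their value $U^\pm$. Then $V=\min\{W^\pm,U^\pm\}$. Wherever $\chi_1>0$ we have $\chi=1$, and so

$$W^\pm-U^\pm=\gamma\omega\big(|y-c|\mp\varrho\chi_1\big).$$

Where $\chi_1=0$, the two costs coincide for all $v$. The experts therefore agree outside $E_c=\{y+v:|y-c|\le\varrho\}$.

Now let $v=0$ and $|y-c|\le\varrho/2$, a set of measure $\varrho^n$ on which $\chi_1=1$. Under $\ell_c^+$, every move has advantage at least $\gamma\omega\varrho/2$. Under $\ell_c^-$, resting has advantage $(1-\gamma)(W^--U^-)\ge(1-\gamma)\gamma\omega\varrho$. The gap of a policy is at least the expected advantage of its first input. So the two gaps sum to at least $(1-\gamma)\gamma\omega\varrho/2$.

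A passive learner fixes at most $N$ values of $y$ independently of $c$. One of them is within $\varrho$ of $c$ with probability at most $N(80\varrho)^n=1/2$. Apply Lemma 9. □

*Proof of Proposition 6(iii).* Put $\bar e=e_1/2$, so that $3\bar e=\bar e=-\bar e$ on the torus. Fix $1<s'<s-2$. Let $T=\lceil2\log_3N\rceil$, $\zeta=1/(100T^2)$ and $I=[-1/6,1/6]$.

**Separated orbits.** Consider the points $c$ with $(3^T-1)c=0$. Call $c$ *good* if $c_1\in I$ and the $2T$ points $3^ic$ and $3^ic+\bar e$, $0\le i<T$, are pairwise at distance at least $4\zeta$.

For uniform $c$ and $0\le i<l<T$, the first coordinate of $(3^l-3^i)c$ is uniform on a cyclic group of order

$$\frac{3^T-1}{3^{\gcd(l-i,T)}-1}\ge3^{T/2}.$$

It is within $4\zeta$ of $0$ or $1/2$ with probability at most $2(8\zeta+3^{-T/2})$. By a union bound, separation fails with probability at most $0.08+o(1)$. Since $\mathbb P(c_1\in I)=1/3+o(1)$, at least a fifth of the points are good for large $N$.

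Draw $c$ uniformly from the good points, and let $O_c=\{3^ic:0\le i<T\}$ be its orbit.

**A cusp along the orbit.** Define

$$f(y)=\sum_{o\in O_c}\Big[\varphi\Big(\frac{y-o}\zeta\Big)-\varphi\Big(\frac{y-o-\bar e}\zeta\Big)\Big],\qquad \Psi(y)=\sum_{t\ge0}\gamma^t\big(1-f(3^ty)\big).$$

The bumps have disjoint supports, so $|f|\le1$. Also $f(y+\bar e)=-f(y)$. With $\Delta=\operatorname{dist}(y,O_c)$, we claim that

$$\gamma\min\{1,\Delta/\zeta\}^r\le\Psi(y)\le2H(2\Delta/\zeta)^r. \tag{11}$$

If $\Delta=0$, then $\Psi(y)=0$. If $\Delta\ge\zeta$, the term $t=0$ is at least one. If $0<\Delta<\zeta$, take the first $t$ with $3^t\Delta\ge\zeta$. The point $3^ty$ is at a distance in $[\zeta,3\zeta)$ from one point of $O_c$, and so at least $\zeta$ from all of them. Term $t$ is then at least $\gamma^t\ge\gamma(\Delta/\zeta)^r$.

For the upper bound, all terms vanish before the first $t$ with $3^t\Delta>\zeta/2$. The rest sum to at most $2H\gamma^t\le2H(2\Delta/\zeta)^r$.

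**The cost.** Let $\chi$ be a function on the circle with Gevrey bounds of order $s'$, such that $|\chi|\le1$, $\chi=1$ on $I$ and $\chi(\cdot+1/2)=-\chi$. Let $\ell_c^+$ have state cost

$$q(x)=a_0\big[\chi(x_1)-\gamma\chi(3x_1)\big]+a_1f(x).$$

The derivatives of $f$ of order $i$ are at most $C(C/\zeta)^i(i!)^{s'}$. For $z,p>0$ we have $z^i/(i!)^p\le\exp(pz^{1/p})$. With a large constant $C$, the choice

$$a_1=\exp\big(-CT^{2/(s-s')}\big)=N^{-o(1)}$$

therefore makes $a_1f$ satisfy half the bounds of $\mathcal G_s$. Put

$$\varrho=\frac{(NT)^{-1/n}}{30},\qquad \varepsilon=\frac{\gamma^2a_1(\varrho/\zeta)^r}{H+1},\qquad 2\gamma(a_0+Ha_1)=w_u+\varepsilon .$$

For a fixed small $w_u$ and large $N$, we have $\varrho<\zeta$, $\varepsilon\le w_u=\omega$ and $0<a_0\le w_u/\gamma$. Hence $\ell_c^+\in\mathcal G_s$.

Summing $q$ along the uncontrolled trajectory gives $W(y)=a_0\chi(y_1)+a_1(H-\Psi(y))$. Since $q(\cdot+\bar e)=-q$ and $3\bar e=\bar e$, also $W(\cdot+\bar e)=-W$. Therefore

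$$D(x)=w_u-2\gamma W(3x)=-\varepsilon+2\gamma\big[a_0(1-\chi(3x_1))+a_1\Psi(3x)\big]\ge-\varepsilon .$$

**The hidden region.** By (11), $D(x)>H\varepsilon$ whenever $\operatorname{dist}(3x,O_c)\ge\varrho$. Let $E_c=\{D\le H\varepsilon\}$. Before conditioning on goodness, each $3^ic$ is uniform on a grid of spacing $1/(3^T-1)$, which is at most $\varrho$ for large $N$. Hence for every $x$,

$$\mathbb P(x\in E_c)\le5T(3\varrho)^n\le\frac1{2N}.$$

By the upper bound in (11), there is a constant $b\in(0,1)$ such that $D(x)\le-\varepsilon/2$ whenever $3x_1\in I$ and $|3x-c|\le b\varrho$. Tripling preserves the uniform measure and $c_1\in I$, so this set has measure at least $(b\varrho)^n=N^{-1-o(1)}$. Finally, $\varepsilon=N^{-r/n-o(1)}$. Apply Lemmas 9 and 10. □

*Proof of Theorem 4(iii) and Corollary 5.* The two integrators satisfy (A1) for every $L\ge1$, and hence with every ratio $r$.

For active learners, use Proposition 6(i) when $r\ge2$ and Proposition 6(iii) when $r<2$. For passive learners, use Proposition 6(ii) when $r\ge1$. When $r<1$, use Proposition 6(iii), since every passive learner is also an active one.

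Multiplying a cost by $(k!)^{-s}$ maps $\mathcal G_s$ into $\mathcal C_k$. This leaves the expert unchanged and scales the gaps by a constant, which gives the bounds over $\mathcal C_k$. Corollary 5 combines parts (i) and (iii) of Theorem 4. □
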